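# Clocked State Abstractions Make Tabular Q-Learning Universal in High-Frequency Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a representation do for a learning rule as plain as tabular Q-learning? We prove that it can make Q-learning emulate any finite-precision reinforcement learning algorithm. Given such a learner, we construct a stochastic abstraction of the current state, step number and previous action. On this abstraction, unmodified ε-greedy Q-learning reproduces the learning curve of the learner, run with the same exploration noise. The number of abstract states is polynomial in the learner's memory, the number of decisions and the precision. The control frequency is polynomial in these and in the learner's running time.

The result covers tasks with bounded Lipschitz dynamics, Lipschitz state rewards and a known reward at the start. It needs a large constant initial value and a small step size. We also show that it can fail without the previous action, the known initial reward or the high frequency.

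## 1 Introduction

Asadi, Abel and Littman (2020) asked whether a good representation lets a simple algorithm solve hard reinforcement learning (RL) problems. They learned a map from continuous states to a finite set, transferred it to unseen control tasks, and ran tabular Q-learning on top. Their experiments were positive. Their theory concerns the policies that the abstraction can express, and leaves open what Q-learning can learn with it.

The recipe looks restrictive. An abstraction sees no rewards, remembers nothing, and is the same in every episode. Q-learning only averages numbers in a table. A general learner can fit a model, design an experiment and plan.

We show that at high control frequency the recipe can match such a learner. We give a compiler that turns a learner into an abstraction, without knowing the task. In every task of our class, Q-learning on this abstraction takes the learner's actions at almost all steps, with high probability, from the first episode on. The size of the abstraction depends neither on the number of tasks nor on the learner's running time. It depends on the dimension only through the learner's memory.

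The construction uses the fact that each update pulls a table entry toward the value of the next abstract state. By choosing that state, the abstraction can move entries up and down. We build memory, logic gates, a reward sensor and an actuator from this one effect. They start from a constant table and tolerate a constant exploration rate.

The theorem has the following restrictions.

- The abstraction is *clocked*: besides the physical state, it sees the step number and the previous action.
- Dynamics are bounded and Lipschitz. Rewards are Lipschitz functions of the state and take a known value at the start.
- The initial value, step size and time step lie in stated ranges, and the polynomials involved are large.
- The guarantee concerns behavior during a given number of learning episodes. We claim nothing about the greedy policy of a frozen table.

## 2 Background

**Tasks.** The actions are $0,\dots,A-1$, with $A\ge2$. An episode of a task follows
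$$dX_t=f(X_t,a)\,dt+\sigma(X_t,a)\,dW_t,\qquad X_t\in\mathbb R^d,\quad t\in[0,1].$$
The reward rate is $r(X_t)\in[0,1]$. We assume that $f,\sigma,r$ are $\Lambda$-Lipschitz in the state, that $f$ and $\sigma$ have Euclidean norm at most $\Lambda$, and that $r(X_0)=r_0$. The constants $\Lambda$ and $r_0$ are common to all tasks. The functions $f,\sigma,r$ and the law of $X_0$ are unknown, and $\sigma=0$ is allowed.

The agent acts every $\delta$ time units, for $T$ episodes. At step $n$ the state is $x_n=X_{n\delta}$. The agent chooses $a_n$ and receives $\delta R_n$, where $R_n\in[0,1]$ has mean $r(x_n)$ given the past and $a_n$. The discount is $\gamma=1-\delta$, and the return is $\sum_n\gamma^n\delta\,r(x_n)\in[0,1]$.

**Q-learning.** A *clocked abstraction* draws $c_n\sim\phi(\cdot\mid n,x_n,a_{n-1})$ from a finite set of abstract states, or *cells*. We say that it *shows* $c_n$. With probability $1-\varepsilon$, Q-learning (Watkins and Dayan, 1992) plays a maximizer of $Q(c_n,\cdot)$, with ties broken by any rule. Otherwise it plays a uniform action. It then updates
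$$Q(c_n,a_n)\leftarrow(1-\alpha)Q(c_n,a_n)+\alpha\big(\delta R_n+\gamma\max_aQ(c_{n+1},a)\big),$$
dropping the maximum at the last step of an episode. All entries start at the same value $r_0+q$.

**Learners.** A *sensor* is a known $\Lambda$-Lipschitz function $g:\mathbb R^d\to[0,1]$. A *learner* has $m$ one-bit registers, which start at zero and persist across episodes. It makes decisions at times $0,1/J,\dots,(J-1)/J$ of each episode. We take $1/\delta$ to be a multiple of $J$.

A decision is a straight-line program of at most $S$ instructions. Each instruction writes to a register either the NAND of two registers, or a comparison of a sensor value or of $r(X_t)$ with a threshold $\tau\in[0,1]$. There are at most $m$ comparisons per decision. At the end, exactly one of $A$ output registers is 1, and it names the action.

Programs may differ between decisions and may depend on a random seed. The seed also supplies the thresholds. Given the programs, these are independent and have densities at most $G$. This model covers any algorithm with bounded time and memory that reads its inputs through randomized rounding.

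We give the learner the same exploration noise as Q-learning. At each step it plays its latest decision with probability $1-\varepsilon$, and a uniform action otherwise.

## 3 Related Work

Singh, Jaakkola and Jordan (1995) identified the limit of Q-learning under stochastic abstractions. Li, Walsh and Littman (2006) showed that it finds an optimal policy if the abstraction preserves $Q^*$, and can fail if only the optimal action is preserved. Majeed and Hutter (2018) extended the positive result beyond Markov environments. Dong, Van Roy and Zhou (2019) proved regret bounds for an optimistic variant. These optimality guarantees need optimal values to be nearly constant on cells. Our cells have no such property.

Bayraktar and Kara (2022) and Bayraktar, Kara, Pradhan and Yüksel (2026) proved that Q-learning on a fine grid is near-optimal for controlled diffusions. A grid is exponentially large in the dimension and uses no knowledge of the task family. Tallec, Blier and Ollivier (2019) showed that small time steps make action values nearly indistinguishable. Here small steps are useful, since many updates fit into a short physical time.

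The closest results are universality theorems for gradient descent. Finn and Levine (2018) showed that a deep representation with gradient updates can approximate any learning algorithm. Abbe and Sandon (2020) showed that stochastic gradient descent on a designed and suitably initialized network emulates any polynomial-time supervised learner. We take from them the idea of using trained parameters as computer memory. The difference is that we can design neither a network nor individual initial parameters. We know of no earlier universality theorem for a tabular RL algorithm.

Recurrent meta-learners (Duan et al., 2016; Wang et al., 2016) also place a learning algorithm inside a representation, but they receive rewards and keep a hidden state. Restoring a signal after each noisy gate goes back to von Neumann (1956).

## 4 Algorithm

We now describe the compiler. Fix a learner, an exploration rate $\varepsilon\in(0,1)$ and an accuracy $\eta\in(0,1)$. Put
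$$\Gamma=\frac{m+T+J+A+G}{\eta\,\varepsilon(1-\varepsilon)}.$$
For a large constant $C$ depending only on $\Lambda$, we require
$$q\ge\Gamma^C,\qquad q^3S^2\delta\le\alpha\le\delta^{3/4}/q^3. \tag{1}$$
Such an $\alpha$ exists whenever $\delta\le q^{-24}S^{-8}$. Define
$$\zeta=q^{-1/4},\qquad\kappa=16\zeta^5,\qquad P=\alpha/\delta,\qquad Z=\zeta^3P .$$
A nongreedy action has probability $p=\varepsilon/A$. A unique greedy action has probability $\bar p=p+\theta$, where $\theta=1-\varepsilon$.

The *duration* of a stretch of steps is $\alpha$ times their number, so an episode has duration $P$. Lengths are rounded up to whole steps or rounds.

**Depths.** Write
$$z(c,a)=\frac{r_0+q-Q(c,a)}{q\delta},\qquad z(c)=\min_az(c,a).$$
These *depths* start at zero, and greedy actions minimize them. Except at the end of an episode, the update reads
$$z(c_n,a_n)\leftarrow z(c_n,a_n)+\alpha\Big(1-\frac{R_n-r_0}{q}+\gamma z(c_{n+1})-z(c_n,a_n)\Big). \tag{2}$$

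**Cells.** There is a *pool* of $\lceil q^3\rceil$ cells, which will stay shallow. One further cell, $\bot$, is shown only at the last step of each episode. The remaining *work cells* are:

- the learner's $m$ registers and $T$ episode flags, which we call *persistent*;
- a constant number of scratch registers;
- $J$ motor cells, a neutral cell $w$ and a marker cell.

A work cell is *ready* if all its entries lie within $\kappa Z$ of $Z$. It *holds* $a$ if it is ready and its entry for $a$ is smaller than all its other entries by at least $\theta\kappa/2$. Holding 1 means true, and holding any other action means false.

**Phases.** The abstraction is a fixed sequence of phases of two kinds.

A *dwell* on $y$ with rate $\lambda$ consists of one-step rounds. Each shows a uniform pool cell with probability $\lambda$, and $y$ otherwise. We name three cases.

- A *format* has $\lambda=1/Z$ and duration $(4Z/p)\ln(24TP/(\kappa Z))$.
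- An *erase* has $\lambda=0$ and duration $p^{-1}\ln(2Z/\kappa)$.
- A *hold* has $1/\lambda=Z/2-\beta s$ after duration $s$, where $\beta=\zeta^3/4$. Since $s\le P$, we have $\lambda\le4/Z$.

A *lift* of action $b$ in $y$ with weight $\omega$ consists of $\omega\kappa/(\alpha Z)$ rounds of three steps.

1. Show a source register other than $y$. If there is no source, show $w$.
2. Show $y$ if a test succeeds, and $w$ otherwise. The test either examines the previous action or tosses a coin whose bias may depend on the state.
3. Show a uniform pool cell if the previous action was $b$, and $w$ otherwise.

**Gates.** A gate writes to a cell $y$ in four stages, using a parameter $\ell$.

1. Erase $y$.
2. Lift action 0 with weight $\ell/\bar p$ and a test that always succeeds.
3. Perform the lifts in the table below, each with weight $1/p$.
4. *Amplify*: perform a lift of weight 1 that always shows $y$ and then always shows the pool.

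| Gate | Lifts in stage 3 | $\ell$ |
|---|---|---|
| copy $u$ | action 1, if $u$ plays 1 | $p+\theta/2$ |
| NAND$(u,v)$ | action 1, if $u$ does not play 1; then the same for $v$ | $2(1-\bar p)+\theta/2$ |
| select | each $b\ne0$, if output register $b$ plays 1 | $p+\theta/2$ |
| $g(x)>\tau$ | action 1, with probability $(1+g(x))/2$ | $(1+\tau)/2$ |
| first episode? | action 1, always, with the marker in place of the pool | $1/2$ |

The gate for $r(x)<\tau$ differs, because the abstraction does not know $r$. It uses $\ell=2$ and inserts, after stage 2, a dwell on $y$ with $\lambda=0$ and duration $\kappa/\theta$. Its stage 3 always lifts action 1, with weight $(1+(\tau-r_0)/q)/p$.

**Schedule.** Each episode begins with a *prelude*.

1. Format $w$, the scratch registers and the motor cells.
2. Compute "first episode?" into a scratch register. Then format the marker.
3. Copy each persistent register to scratch, format it, and write back "copy AND NOT first".
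4. Shift the episode flags by one place, and set the first flag to "first".

Decision $j$ starts at time $j/J$, or right after the prelude if $j=0$. For $i=1,\dots,T$, we run the learner's program for decision $j$ of episode $i$. A constant number of NAND gates ensures that each instruction changes its target only if flag $i$ is true. After each gate we refresh its sources by copying them to scratch and back.

We then write the action into motor cell $j$ with a select gate. A hold on that cell fills the time until the next decision, or until the last step.

This defines $\phi$. It has at most $2q^3$ cells, and it depends on the learner's seed but not on the task.

## 5 Theory

The proof has three parts. We first show that the table follows its expected updates closely. We then show that formats, gates and holds work as intended. Finally we couple Q-learning with the learner.

The notation $\tilde O$ hides a constant depending on $\Lambda$ and a fixed power of $\Gamma\ln q$. We choose $C$ so large that each such factor below is at most $\zeta^{-1/4}$ and $\zeta$ is small. Condition (1) gives $\alpha P^3\le q^{-12}$ and $Z\ge S^2\zeta^{-9}$. Using $\ln Z\le4Z^{1/4}$, we obtain
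$$S\ln Z\le4\zeta^6Z. \tag{3}$$
The whole run contains $\tilde O(S)$ phases. Because of the refreshes, each stored value serves as a source in only $\tilde O(1)$ lifts.

By (2), depths are nonnegative, and an ordinary step raises the largest depth by at most $3\alpha/2$. A terminal step raises it by at most $3P/2$. All depths therefore lie in $[0,3TP]$, and a nonterminal step changes an entry by at most $5\alpha TP$.

The *drift* of a quantity in a round is its expected change, given the past up to the round's first cell. We compute drifts with $\gamma$ replaced by 1 in (2), and as though the current phase continued.

**Lemma 1.** *With probability at least $1-\zeta$, the following hold over every interval of rounds.*

- *For $c\ne\bot$, the change in each $z(c,a)$ and each $z(c)$ is within $\kappa^2$ of the sum of its drifts.*
- *The duration of the dwell steps that show a given pool cell, or any pool cell, is within $\kappa^2$ of its mean.*

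*Proof.* There are at most $TP/\alpha$ rounds, and each changes these quantities by at most $15\alpha TP$. The maximal Azuma–Hoeffding inequality and a union bound give deviations $\tilde O(\sqrt{\alpha P^3})=\tilde O(q^{-6})$. Replacing $\gamma$ by 1 costs at most $3\alpha T^2P$ in total. The ends of phases cost $\tilde O(\alpha SP)$. All three errors are far below $\kappa^2=256q^{-5/2}$. ∎

Lemmas 2–4 are stated on this event. They use the following *barrier principle*. Let $\xi$ be a predictable function plus a combination of entries whose coefficients have absolute sum at most 2. Suppose $\xi$ moves by at most $2\kappa^2$ per round, starts nonnegative, and has nonnegative drift whenever it is negative. Then $\xi\ge-4\kappa^2$. To see this, apply Lemma 1 from the round after $\xi$ was last nonnegative. When the drift condition itself uses the conclusion, we argue up to the first time the conclusion fails.

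At a dwell step that shows $y$, let $p_b$ be the probability of action $b$, and let $h$ be the average of $z(c)$ over the pool. Put $\Delta_b=z(y,b)-z(y)$ and $D=1-(r(x_n)-r_0)/q$. By (2), the drift of $z(y,b)$ is
$$\alpha p_b\big(D-\lambda(z(y)-h)-\Delta_b\big). \tag{4}$$
Here $p_b\ge p$, with equality if $\Delta_b>0$.

**Lemma 2.** *(a) Pool entries never exceed $\kappa Z/16$. The same is true of the marker before its first format.*

*(b) If $|r(x_n)-r_0|\le\zeta$ throughout a format of $y$, then $y$ is ready from the end of that format until its next format or hold.*

*Proof.* All lifts together last $\tilde O(S\kappa/Z)$. They therefore change any entry by at most $\tilde O(S\kappa P/Z)$, which is $\tilde O(\zeta^6Z)$ by (3). Dwells add at most
$$5TP\Big(\frac{4TP}{Zq^3}+\kappa^2\Big)=\tilde O(\zeta^6Z)$$
to a pool entry. Since $\kappa/16=\zeta^5$, this proves (a).

During a format, (4) moves each entry toward $D+(1-1/Z)z(y)+h/Z$. The distance of this target from $Z$ is at most $(1-1/Z)|z(y)-Z|+\kappa/8$. Let $s$ be the duration for which the format has shown $y$, and set
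$$E=\kappa Z/2+3TP\,e^{-ps/(2Z)}.$$
Suppose all entries are within $E+4\kappa^2$ of $Z$. At a step that shows $y$, an entry at distance at least $E$ then drifts toward $Z$ by at least
$$\alpha p\,(E/Z-\kappa/8-4\kappa^2)\ge\alpha pE/(2Z).$$
This is at least the decrease in $E$. The barrier principle, applied to $E\pm(z(y,b)-Z)$, shows that the supposition persists. By Lemma 1, $y$ is shown for at least half of the format. Its entries therefore end within $3\kappa Z/4$ of $Z$.

Afterwards $y$ takes part only in lifts and in dwells with $\lambda=0$. Apart from its last step, such a dwell does not lower the smallest entry, and it raises the largest by at most $3/2$ per unit duration. These dwells last $\tilde O(S\ln Z)$ in total. The range of the entries thus widens by $\tilde O(\zeta^6Z)\le\kappa Z/4$. ∎

For a round of a lift, let $\pi$ be the conditional probability that the test succeeds. The *dose* $\psi_b$ of an action $b\ne0$ is the sum, over its lifts in stage 3, of $p\omega$ times the average of $\pi$. A lift that uses a ready marker contributes zero.

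Put $\ell'=\ell$, except in the reward gate. There put $\ell'=1+(\bar r-r_0)/q$, where $\bar r$ is the average of $r(x_n)$ over the inserted dwell.

**Lemma 3.** *Suppose $y$ and $w$ are ready throughout a gate on $y$, and the marker is ready or not yet formatted.*

*(a) At the end, some entry of $y$ is smaller than all the others by at least $2\theta\kappa/3$.*

*(b) Suppose $|\psi_b-\ell'|\ge\sqrt\zeta/(4q)$ for all $b\ne0$, and at most one dose exceeds $\ell'$. The action in (a) is then the one whose dose exceeds $\ell'$, or 0 if there is none.*

*(c) The entries of a ready source change by $\tilde O(\kappa^2)$.*

*Proof.* Write $\approx$ and $\gtrsim$ for relations that hold up to $\tilde O(\kappa^2)$.

*Lifts.* A step between two ready cells changes an entry by $O(\alpha\kappa Z)$. A step from a ready cell to the pool, or to the unformatted marker, lowers the entry played by $\alpha Z(1+O(\kappa))$. So a lift of $b$ with weight $\omega$ lowers $z(y,b)$ by $\approx\omega\kappa$ times the average of $\pi p_b$. It changes the other entries of $y$, and those of a ready source, by $\approx0$. With a ready marker it also changes $z(y,b)$ by $\approx0$. These estimates apply to initial parts of a lift too. This proves (c).

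*Stage 1.* Let $\bar z$ be the mean entry of $y$. By (4), its drift is $\alpha(D/A-p(\bar z-z(y)))$. If $z(y,b)>\bar z$, then $p_b=p\le1/A$, so $z(y,b)-\bar z$ has drift at most $-\alpha p(z(y,b)-\bar z)$. Apply the barrier principle to $2\kappa Ze^{-ps}-(z(y,b)-\bar z)$, where $s$ is the elapsed duration. At the end, $z(y,b)-\bar z\le5\kappa^2$ for every $b$. All entries are therefore within $5A\kappa^2$ of each other.

*Stage 2.* Since $p_0\ge p$, action 0 is the unique minimizer once a weight $\tilde O(\kappa)$ has elapsed. From then on $p_0=\bar p$. So action 0 ends with a lead of $\approx\ell\kappa$ over each other action.

In the reward gate, (4) shows that the inserted dwell shrinks each lead at rate $\theta D+O(\kappa)$ while action 0 is the unique minimizer. It remains so, since $D\le3/2$ and $\ell=2$. In every gate, the leads before stage 3 are thus $\approx\ell'\kappa$.

*Stage 3.* Entry $b$ falls by $\gtrsim\psi_b\kappa$. Until it becomes a minimizer, we have $p_b=p$, and it falls by at most $\psi_b\kappa+\tilde O(\kappa^2)$. Under the hypothesis of (b), an action whose dose is below $\ell'$ therefore never catches up with action 0. An action whose dose is above $\ell'$ overtakes it. The intended action ends with a lead of at least
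$$\frac{\kappa\sqrt\zeta}{8q}=\frac{\kappa^2}{128\sqrt\zeta}. \tag{5}$$

*Stage 4.* Let $F_b$ be the fall of entry $b$ in this stage. Then $\sum_bF_b\approx\kappa$ and $F_b\gtrsim p\kappa$. In each round a minimizer is played with probability at least $\bar p$, and no entry of $y$ rises. So $z(y)$ falls by $\gtrsim\bar p\kappa$.

Let $a$ be the final minimizer, and let $\Delta_a$ be its excess over the minimum when the stage began. We have shown that $F_a-\Delta_a\gtrsim\bar p\kappa$. Because $\bar p+(A-1)p=1$, these relations force
$$F_a\approx\bar p\kappa,\qquad F_b\approx p\kappa\ \ (b\ne a),\qquad\Delta_a\approx0.$$
Action $a$ ends with a lead $\gtrsim\theta\kappa$, which proves (a). Comparing $\Delta_a\approx0$ with (5) proves (b). ∎

Part (a) needs no assumption on the sources. Even a borderline comparison, or a copy of a register that was never written, produces a definite truth value.

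**Lemma 4.** *If $y$ holds $a$ when a hold begins, then $a$ is its unique greedy action throughout the hold.*

*Proof.* Argue up to the first time this fails. Put $V=\lambda(z(y)-h)-D$. At a step that shows $y$, the drift of $z(y,a)$ is $-\alpha\bar pV$, and that of $\Delta_b$ is $\alpha(\theta V-p\Delta_b)$ for $b\ne a$. At other steps both drifts vanish.

The quantity $\xi=z(y,a)-(1+\beta/2)/\lambda$ starts positive. The change in $\lambda$ adds at least $\alpha\beta$ to it at each step. If $\xi<0$, then $V\le\beta/2+1/q\le\beta$. So the barrier principle gives $\xi\ge-4\kappa^2$. With Lemma 2(a), this yields
$$V\ge\beta/2-16\kappa^2/Z-\kappa/4-1/q\ge\beta/4 .$$
Hence $\Delta_b$ has nonnegative drift whenever $\Delta_b<\theta\kappa/2$. A second use of the barrier principle gives $\Delta_b\ge\theta\kappa/2-4\kappa^2>0$. ∎

**Theorem.** *Fix a learner as in Section 2 and $\varepsilon,\eta\in(0,1)$, and let $q,\alpha,\delta$ satisfy (1). Draw the learner's seed and compile the clocked abstraction $\phi$, which has at most $2q^3$ cells. In every task satisfying the assumptions of Section 2, ε-greedy Q-learning on $\phi$ can be coupled with the learner so that:*

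1. *with probability at least $1-\eta$, the two play the same action at all but an $\eta$ fraction of the steps in each of the $T$ episodes;*
2. *in each of these episodes, their expected returns differ by at most $\eta$.*

*Probabilities and expectations include the seed.*

*Proof.* Give both agents the same seed, initial states, Brownian motions and exploration draws. Toss the coins of the holds in advance.

Call a step *exceptional* unless it belongs to a hold and shows the motor cell. The formats and gates of an episode have duration $\tilde O(Z)$, so they occupy physical time $\tilde O(Z/P)=\tilde O(\zeta^3)$. The expected fraction of exceptional steps is at most $\tilde O(\zeta^3)+4/Z+\delta=\tilde O(\zeta^3)$.

Let $X$ be the learner's trajectory. Let $\tilde X$ be driven by Q-learning's actions at exceptional steps and by the learner's actions otherwise. Their coefficients differ by at most $\Lambda|X_t-\tilde X_t|$, plus $2\Lambda$ at exceptional steps. Doob's inequality, the Itô isometry and Grönwall's lemma give
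$$\mathbb E\sup_{t\le1}|X_t-\tilde X_t|^2=\tilde O(\zeta^3).$$
Let *window $j$* run from time $j/J$ to the start of the following hold. Since $f$ and $\sigma$ are bounded, $\mathbb E\sup|X_t-X_{j/J}|^2=\tilde O(\zeta^3)$ over this window. By Markov's inequality, with probability $1-\tilde O(\zeta)$ the following hold in all episodes.

- At most a $\zeta$ fraction of the steps is exceptional.
- At all times, $|r(\tilde X_t)-r(X_t)|\le\zeta$.
- Throughout window $j$, the sensors and the reward at $\tilde X_t$ are within $\zeta$ of their values at $X_{j/J}$.

Given the programs, the thresholds of a decision are independent of the state at which the learner makes it. So with probability at least $1-2TJmG\sqrt\zeta$, each comparison in the learner's run is at least $\sqrt\zeta$ from its threshold. Intersect these events with that of Lemma 1. The intersection has probability $1-\tilde O(\sqrt\zeta)\ge1-\eta/2$.

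On this event we show, by induction over phases, that Q-learning's trajectory is $\tilde X$ and that its cells carry out the learner's computation.

*Prelude.* The prelude lies in window 0, and $r(X_0)=r_0$. So Lemma 2(b) applies to every format.

A source that holds a value plays 1 with probability $\bar p$ if it is true, and $p$ otherwise. The doses in copy, NAND and select gates are therefore at least $\theta/2$ from $\ell$, on the correct side. By Lemma 3, these gates are correct and their sources keep their values.

The marker gives dose 1 in the first episode and dose 0 later. The first prelude thus clears the persistent registers, whatever values their copies take, and later preludes preserve them. The shift leaves exactly the flag of the current episode true.

*Decisions.* In a sensor gate, $\pi$ is within $O(\sqrt\delta)\le\zeta$ of $(1+g)/2$, evaluated at the start of the round. For a comparison of the current episode, $\psi_1-\ell'$ therefore has the correct sign and magnitude at least $\sqrt\zeta/2-2\zeta$. In a reward gate it has the correct sign and magnitude at least $(\sqrt\zeta-\zeta)/q$. Lemma 3(b) applies in both cases.

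Comparisons that belong to other episodes give definite values by Lemma 3(a), and the flags discard them. Hence the motor cell holds the learner's decision.

*Holds.* By Lemma 4, this decision is greedy at every nonexceptional step. The agents share their exploration draws, so they play the same action. This completes the induction and proves the first claim.

On the same event the returns differ by at most $\zeta$. They always lie in $[0,1]$, which gives the second claim. ∎

For transfer to a distribution of tasks, one abstraction suffices and the competitor needs no computational limit.

**Corollary.** *Fix $T,J,\varepsilon,\eta$, finitely many sensors, and a distribution over the tasks of Section 2. Consider any measurable algorithm that makes $J$ decisions per episode from the exact sensor values and reward rates at past and present decision times, with exploration noise $\varepsilon$. There are $q,\alpha,\delta$ and a single finite clocked abstraction for which Q-learning's expected total return on a random task is at least the algorithm's minus $\eta$.*

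*Proof.* Fix the algorithm's randomness at a value no worse than average. The indicator that it picks a given action at a given decision is then a measurable function of the readings so far. Lipschitz functions are dense in $L^1$ of the law of these readings. So we can choose Lipschitz functions that are all within $1/4$ of their indicators with probability at least $1-\eta/(2T)$.

Our learner compares each reading with one uniform threshold from each interval $[i/G,(i+1)/G]$, and stores the results. This determines the readings to within $1/G$. It picks the action whose Lipschitz function is largest at the rounded readings. For large $G$, all its decisions agree with the algorithm's on the event above. Apply the theorem with accuracy $\eta/(2T)$, and fix a seed no worse than average. ∎

Any function of stored bits can be evaluated in disjunctive normal form with a constant number of extra registers. Thus every learner that reads $k$ signals to precision $1/G$ can be run with $m=O(TJkG+A)$. Its abstraction has size polynomial in $k$, whereas a grid of that precision has $G^k$ cells.

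## 6 Limits of Emulation

We now examine three of the assumptions. In this section $A=2$, observed rewards are noiseless, and ties are broken uniformly at random.

### 6.1 The Previous Action

**Proposition 1.** *Label the actions $\pm1$. Let $dX_t=a\,dt+dW_t$, with constant reward. If $\phi$ depends only on $(n,x_n)$, then with probability at least $1/(4e)$, Q-learning plays $-1$ on at least half the steps of the first episode.*

So even the learner that always chooses $+1$ cannot be emulated.

*Proof.* Let $\mathcal E$ be this event. Let $\mathbb P_0$ be the law of the run when the drift $a$ is removed from the dynamics. Under $\mathbb P_0$ the cells do not depend on the actions, so symmetry gives $\mathbb P_0(\mathcal E)\ge1/2$. By Girsanov's theorem, $d\mathbb P_0/d\mathbb P$ has second moment $e$. Cauchy–Schwarz gives $1/4\le e\,\mathbb P(\mathcal E)$. ∎

### 6.2 The Initial Reward

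**Proposition 2.** *Take two tasks with the same dynamics and initial law, and with constant rewards 0 and 1. For any clocked abstraction and any constant initial value $q_0>1$, Q-learning's actions in the first episode have the same law in both.*

*Proof.* Use the same randomness in both runs. By induction, the tables $q_0-Q$ are proportional, with ratio $q_0/(q_0-1)$, until the last update. They therefore have the same greedy actions. ∎

A learner can distinguish these tasks at its first decision.

### 6.3 The Control Frequency

Let the state consist of the time $t$ and a vector $v$, drawn uniformly from $\{0,1\}^d$ at the start of each episode. Task $i\in\{1,\dots,d\}$ has reward $\max(0,2t-1)\,v_i$. A learner with $J=4$ and $O(d)$ registers identifies $i$ with high probability in $O(\log d)$ episodes, by discarding inconsistent indices. It can then choose $v_i$ from the start of each episode.

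**Proposition 3.** *Fix a clocked abstraction with $K$ cells and a step in the first half of an episode. Averaged over $i$, an agent that sees only cells and rewards plays $v_i$ at that step with probability at most $1/2+\sqrt{\ln K/(2\delta d)}$.*

So at a fixed frequency, emulation needs exponentially many cells in $d$.

*Proof.* We use the standard argument for random access codes (Ambainis et al., 2002). Fix the abstraction's coins. Let $Y$ list the cell shown for each step of the first half and each previous action. Then $Y$ takes at most $K^{1/\delta}$ values, so the mutual informations satisfy $\sum_iI(v_i;Y)\le\delta^{-1}\ln K$.

Rewards vanish in the first half, so the action depends on $v$ only through $Y$. By Pinsker's inequality, it equals $v_i$ with probability at most $1/2+\sqrt{I(v_i;Y)/2}$. Average over $i$ and use concavity. ∎

## 7 Conclusion and Future Work

Under the assumptions of Section 2 and at high enough frequency, tabular Q-learning with a clocked abstraction can follow the learning curve of any finite-precision learner. Whatever such a learner has gained from earlier tasks can be transferred through the abstraction alone. It also follows that the simplicity of the update rule, and the number of abstract states, say little about how much computation an agent performs.

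Our abstractions are compiled, and we do not know whether a natural training objective finds anything like them. We have not shown that the step number is a necessary input. Finally, the exponents in (1) are far from the lower bound of Proposition 3. The best trade-off between abstraction size and control frequency remains open.
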